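\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\allowdisplaybreaks
\numberwithin{equation}{section}
\titleformat*{\section}{\large\bfseries}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{center}
{\large The Dyson--Mehta lower bound for level statistics, and equidistribution of eigenfunctions when it is attained, for the Anderson model with Cauchy-convolved disorder}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

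\noindent{\bf Abstract:}
We study the Anderson model on a cube of $N$ sites in $\mathbb{Z}^d$ whose single site distribution is a Cauchy law convolved with an arbitrary probability measure. In every dimension and at every disorder we show that, to leading order, the spectrum is no more rigid than that of the Gaussian orthogonal ensemble (GOE). Precisely, the variance of the number of eigenvalues in an interval, averaged over lengths up to $\ell/N$, is at least $(2/\pi^2-o(1))\log\ell$. This holds at every fixed energy for $\ell\le N^{1/5}$, hence for every limit point of the local eigenvalue process. After an average over the energy it holds for all $\ell\le N$. Neither localization nor delocalization is assumed. We also show that if the constant $2/\pi^2$ is attained in the local limit at some energy, then the eigenfunctions within $O(1/N)$ of that energy are equidistributed in probability. Thus, for this model, GOE statistics imply quantum unique ergodicity.

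\medskip
\noindent{\bf MSC (2020):} 82B44, 47B80, 60B20, 81Q50.\\
{\bf Keywords:} Anderson model, Lloyd model, number variance, spectral form factor, quantum unique ergodicity.

\section{Introduction}
Let $d\ge1$, $L\ge1$, $\Lambda_L=\{-L,\dots,L\}^d$ and $N=(2L+1)^d$. On $\ell^2(\Lambda_L)$ we consider the random matrix
\begin{equation}
(H^\omega_Lu)(x)=(\Delta_Lu)(x)+\omega_xu(x),\qquad (\Delta_Lu)(x)=\sum_{y\in\Lambda_L,\ |y-x|=1}u(y).
\end{equation}
The $\omega_x$ are i.i.d. Throughout the paper their law, the single site distribution (SSD), is
\begin{equation}\label{ssd}
\mu=\mu_1*\mu_2,\qquad d\mu_1(t)=g(t)\,dt,\qquad g(t)=\frac{\lambda}{\pi(t^2+\lambda^2)},
\end{equation}
with $\lambda>0$ and an arbitrary probability measure $\mu_2$ on $\R$. We write $\omega_x=\omega_{1,x}+\omega_{2,x}$, with independent summands of laws $\mu_1$ and $\mu_2$. The case $\mu_2=\delta_0$ is the Lloyd model.

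The eigenvalues $E_j$ of $H_L^\omega$ are almost surely simple. Let $\psi_j$ be the normalized eigenfunctions and $\cN_L(I)$ the number of eigenvalues in $I$. The local eigenvalue process at $E\in\R$ is
\[
\xi_{E,L}=\sum_j\delta_{N(E_j-E)} .
\]
We measure the rigidity of the spectrum by the number variance, averaged over the length of the interval:
\begin{equation}
\Sigma_L(E,\ell)=\frac1\ell\int_0^\ell\Var\cN_L\Big(\Big(E,E+\frac uN\Big]\Big)\,du .
\end{equation}
For a Poisson process the corresponding quantity is linear in $\ell$. For a clock process, that is, a randomly shifted lattice, it is bounded. For the bulk limit of the GOE, with any intensity, Dyson and Mehta \cite{DM} found
\begin{equation}\label{dm}
\frac{2}{\pi^2}\log\ell+O(1).
\end{equation}
For the unitary and symplectic ensembles (GUE and GSE) the coefficient is $1/\pi^2$ and $1/(2\pi^2)$. Our first result says that the GOE value is a lower bound, whatever the spectral type at $E$ may be.

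\begin{thm}\label{main}
Let $d\ge1$ and let the SSD be as in \eqref{ssd}.
\begin{enumerate}
\item[(i)] For every $E\in\R$ there is a constant $C$ such that, for all $L$ and $1\le\ell\le N^{1/5}$,
\[
\Sigma_L(E,\ell)\ge\frac2{\pi^2}\log\ell-C .
\]
\item[(ii)] For every nonempty bounded open interval $J$ there is a constant $C$ such that, for all $L$ and $3\le\ell\le N$,
\[
\frac1{|J|}\int_J\Sigma_L(E,\ell)\,dE\ge\frac2{\pi^2}\log\ell-C\log\log\ell .
\]
\end{enumerate}
\end{thm}

\noindent The family $\{\xi_{E,L}\}_L$ is tight by the Wegner estimate, and the bound passes to its limit points.

\begin{cor}\label{limit}
For every $E\in\R$, every limit point $\xi$ of $\{\xi_{E,L}\}_L$ in distribution, as $L\to\infty$, satisfies
\[
\frac1\ell\int_0^\ell\Var\xi((0,u])\,du\ge\frac2{\pi^2}\log\ell-C\qquad(\ell\ge1).
\]
In particular $\xi$ is not a clock process, and it is not the bulk limit of the GUE or of the GSE.
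\end{cor}

\noindent The second result shows that the excess over the GOE constant controls the eigenfunctions.

\begin{thm}\label{que}
Let $d\ge1$ and let the SSD be as in \eqref{ssd}. Fix $E\in\R$ and a sequence $L=L_i\to\infty$, and put
\[
\kappa=\frac{\pi^2}{2}\,\liminf_{\ell\to\infty}\ \limsup_{i\to\infty}\frac{\Sigma_{L_i}(E,\ell)}{\log\ell}\in[1,\infty].
\]
Let $\alpha>0$, and let $\beta_i:\Lambda_{L_i}\to[-1,1]$ be non-random functions with $\sum_x\beta_i(x)=0$. Then, with an absolute constant $C$,
\[
\limsup_{i\to\infty}\ \E\sum_{j:\,|E_j-E|\le\alpha/N}\Big|\sum_x\beta_i(x)|\psi_j(x)|^2\Big|\le\frac{C\alpha}{\lambda}\,(\kappa-1)^{1/4}.
\]
\end{thm}

\begin{cor}\label{goe}
Suppose that $\xi_{E,L_i}$ converges in distribution to the GOE bulk process. Then for every $\alpha>0$ and all non-random sets $D_i\subset\Lambda_{L_i}$,
\[
\sum_{j:\,|E_j-E|\le\alpha/N}\bigg|\sum_{x\in D_i}|\psi_j(x)|^2-\frac{|D_i|}{N}\bigg|\longrightarrow0\quad\text{in probability.}
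\]
\end{cor}

\noindent This is quantum unique ergodicity (QUE) in the probabilistic sense used for random matrices. The hypothesis concerns only the eigenvalues.

Both theorems come from an inequality for unitary matrices with random phases, in which no lattice appears.

\begin{thm}\label{ramp}
Let $U$ be an $n\times n$ unitary matrix with $U^T=U$. Let $\zeta$ be diagonal, with independent entries uniform on the unit circle. For $s>0$ put $\tau=\coth(s/2)$ and
\[
F(s)=\sum_{k\ge1}a_ke^{-sk},\qquad a_k=\E\,|\Tr(\zeta U)^k|^2 .
\]
Then
\begin{equation}\label{sandwich}
\frac{\tau^2}{2}\Big(1-\frac{257\,\tau}{n}\Big)-\frac n6\ \le\ F(s)\ \le\ \frac{n(\tau-1)}2 .
\end{equation}
\end{thm}

\begin{rem}\rm
The upper bound is attained for $U=1$, when the eigenvalues are independent. For $n^{-1}\ll s\ll n^{-1/2}$ the lower bound is asymptotic to $\sum_k2ke^{-sk}$. This is the ramp $a_k\sim2k$ of the circular orthogonal ensemble (COE). If $U$ is drawn from the COE, then $\zeta U$ has COE eigenvalues, so the leading constant cannot be improved.
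\end{rem}

\begin{rem}\rm
The proof of Theorem \ref{main}(i) uses nothing about $\Delta_L$ except that it is real symmetric with bounded norm. It therefore applies on graphs of bounded degree, and to $A_N+D_N$ with $A_N$ real symmetric, $\sup_N\|A_N\|<\infty$ and $D_N$ an i.i.d.\ Cauchy diagonal. The Cauchy component is essential to our method, and we do not treat Gaussian or uniform disorder. We also do not prove that the hypothesis of Corollary \ref{goe} holds at any energy. It is expected to hold in the bulk for $d\ge3$ and weak disorder.
\end{rem}

The starting point of this work is the paper of Dolai \cite{D}. Extending the exact formulas of Lloyd \cite{L} and Kirsch--Krishna \cite{KK}, it shows that the density of states for \eqref{ssd} is a convolution with $g$. It then proves, without localization, a law of large numbers for intervals of length $(2L+1)^{-\gamma}$ with $0<\gamma<(d-1)/2d$. It leaves open what can be said about the fluctuations, and about the scale $\gamma=d$ of the level spacing. Theorem \ref{main} concerns the fluctuations, for all $0<\gamma<d$ in part (ii) and for $4d/5\le\gamma\le d$ in part (i).

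Under localization the limit of $\xi_{E,L}$ is Poisson, by Molchanov \cite{Mo} and Minami \cite{Mi}. Mesoscopic fluctuations in that regime are treated by Germinet--Klopp \cite{GK} and Grinshpon \cite{Gr}. For decaying or vanishing potentials in one dimension the spectrum can be much more rigid than that of the GOE, see Kritchevski--Valk\'o--Vir\'ag \cite{KVV}. Corollary \ref{limit} excludes this for the i.i.d.\ potential \eqref{ssd}.

On the delocalized side, GOE statistics have recently been obtained for weak disorder on random regular graphs \cite{OA}. Yang--Yin \cite{YY} prove GOE statistics and QUE on tori in $d\ge3$, for potentials with all moments and coupling between $L^{-1/2+\varepsilon}$ and $L^{-\varepsilon}$. These are weak disorder results. The standard tools valid at all energies and disorders, the Wegner and Minami estimates and their extensions \cite{CGK}, are upper bounds. We know of no earlier lower bound on $\Sigma_L$ that grows with $\ell$ in the range $\ell\ll\sqrt N$ and holds regardless of the phase. For band matrices, QUE has been used to prove universality \cite{BEYY}. Corollary \ref{goe} goes in the opposite direction.

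In the physics literature the number variance is related to the return probability by the diagonal approximation, and time reversal supplies a factor $2$. See Berry \cite{Be}, Altshuler--Shklovskii \cite{AS} and Chalker--Kravtsov--Lerner \cite{CKL}, and, for the ensemble $\zeta U$, Kottos--Smilansky \cite{KS} and Tanner \cite{Ta}. Theorem \ref{ramp} is a rigorous one-sided form of that prediction. Its proof refines the two-site computation behind Minami's estimate \cite{Mi} and combines it with a variant of the fourth moment inequality of Welch \cite{We} and Sidel'nikov \cite{Si} for real unit vectors. The passage from Cauchy variables to a unitary scattering matrix is classical, see for example Brouwer \cite{Br}.

\section{Proof of the results}
We first prove Theorem \ref{ramp}, keeping a remainder term that controls the eigenvectors. We then express the number variance of $H^\omega_L$ through a family $\zeta U(E)$ of such unitary matrices. Two analytic lemmas needed for this step are proved in the Appendix.

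We use two standard facts, see \cite{CGK}. The first is spectral averaging: for every Borel function $h\ge0$, integration over $\omega_{1,x}$ alone gives
\begin{equation}\label{spav}
\E_{\omega_{1,x}}\sum_jh(E_j)|\psi_j(x)|^2\le\frac1{\pi\lambda}\int h(E)\,dE .
\end{equation}
The second is the generalized Minami estimate: the $k$-th factorial moment of $\cN_L(I)$ is at most $(CN|I|)^k$ for all $k\ge1$ and all bounded intervals $I$.

Until Lemma \ref{reduce} we work in the setting of Theorem \ref{ramp}. Let $W=\zeta U$ have eigenvalues $e^{i\theta_j}$ and orthonormal eigenvectors $\phi_j$. Put $r=e^{-s/2}$, so that $\tau=(1+r^2)/(1-r^2)$. The Poisson kernel $P_r(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ has mean $1$ and mean square $\tau$ on the circle, and $P_r\le2\tau$. Choose square roots of the phases and define
\[
\widetilde W=\zeta^{1/2}U\zeta^{1/2},\qquad B=\re\frac{1+r\widetilde W}{1-r\widetilde W},
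\]
where $\re Y=(Y+Y^*)/2$. The matrix $\widetilde W$ is symmetric, and it is conjugate to $W$ by a diagonal unitary. So $B$ is a \emph{real} symmetric positive definite matrix with eigenvalues $P_r(\theta_j)$. The quantities $B_{xx}$ and $B_{xy}^2$ do not depend on the choice of roots.

\begin{lem}\label{twosite}
We have $\E B_{xx}=1$, and for $x\ne y$,
\[
\frac13\,\E\frac{B_{xy}^4}{B_{xx}B_{yy}}\ \le\ \E(B_{xx}B_{yy})-1\ \le\ \E B_{xy}^2 .
\]
\end{lem}
\begin{proof}
The function $B_{xx}=2\re\,((1-r\zeta U)^{-1})_{xx}-1$ is harmonic in $\zeta_x$ on the closed unit disc and equals $1$ at $\zeta_x=0$. Hence its mean over $\zeta_x$ alone is $1$.

Let $\{x,y\}=\{1,2\}$ and fix the other phases. In the rest of this proof $\E$ is the mean over $\zeta_1,\zeta_2$, and $\zeta=\mathrm{diag}(\zeta_1,\zeta_2)$. By the Schur complement formula, the upper $2\times2$ block of $(1-r\widetilde W)^{-1}$ is $(1-Y)^{-1}$, where $Y=\zeta^{1/2}M\zeta^{1/2}$ and $M=(m_{ij})$ is symmetric and independent of $\zeta_1,\zeta_2$. For each $v\in\mathbb C^2$ there is $v'$ with $r\widetilde W(v,v')=(Yv,v')$, so $\|M\|\le r<1$. Put
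\[
\delta=\det(1-MM^*),\qquad q=\det(1-\zeta M)=q_0-\zeta_1q_1,
\]
where $q_0=1-\zeta_2m_{22}$ and $q_1=m_{11}-\zeta_2\det M$. The block of $B$ is
\[
2\re(1-Y)^{-1}-1=(1-Y)^{-1}(1-YY^*)(1-Y^*)^{-1}.
\]
With $D=B_{11}B_{22}-B_{12}^2$ this gives
\begin{equation}\label{entries}
D=\frac{\delta}{|q|^2},\qquad B_{11}=\frac{|q_0|^2-|q_1|^2}{|q|^2},\qquad B_{12}=2\re\frac{\zeta_1^{1/2}\zeta_2^{1/2}m_{12}}{q}.
\end{equation}
Thus $D/B_{11}$ depends only on $\zeta_2$, and by symmetry $D/B_{22}$ depends only on $\zeta_1$. Let $\sigma=\E D$. Since $B_{ii}$ has mean $1$ over $\zeta_i$,
\begin{equation}\label{factor}
\E\frac D{B_{11}}=\E\frac D{B_{22}}=\sigma,\qquad \E\frac{D^2}{B_{11}B_{22}}=\sigma^2 .
\end{equation}

To compute $\sigma$, write $|q_0|^2-|q_1|^2=u+u'-2\re(w\zeta_2)$ with
\[
u=1-|m_{11}|^2,\qquad u'=|m_{22}|^2-|\det M|^2,\qquad w=m_{22}-\overline{m_{11}}\det M .
\]
Expanding gives $|w|^2=uu'+|m_{12}|^4$ and $u-u'=\delta+2|m_{12}|^2$. Therefore
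\[
\sigma=\E\frac{\delta}{|q_0|^2-|q_1|^2}=\frac{\delta}{\sqrt{(u+u')^2-4|w|^2}}=\Big(1+\frac{4|m_{12}|^2}{\delta}\Big)^{-1/2}\in(0,1].
\]
The function $\zeta_1\zeta_2m_{12}^2/q^2$ is holomorphic on the closed bidisc and vanishes at the origin, so it has mean zero. By \eqref{entries},
\[
\E B_{12}^2=2|m_{12}|^2\,\E|q|^{-2}=\frac{2|m_{12}|^2\sigma}{\delta}=\frac{1-\sigma^2}{2\sigma}.
\]
Using $B_{11}B_{22}=D+B_{12}^2$ and \eqref{factor}, we obtain
\begin{align*}
\E(B_{11}B_{22})-1&=\frac{(1-\sigma)^2}{2\sigma},\\
\E\frac{B_{12}^4}{B_{11}B_{22}}&=\E(B_{11}B_{22})-2\sigma+\sigma^2=(1+2\sigma)\frac{(1-\sigma)^2}{2\sigma}.
\end{align*}
Both inequalities follow from $0<\sigma\le1$, after averaging over the other phases.
\end{proof}

\noindent The next lemma is deterministic. Its factor $3$ requires $B$ to be real, and it is the source of the GOE constant.

\begin{lem}\label{welch}
Let $B$ be real symmetric and positive definite. Let $b$ be real diagonal, with $\|b\|\le1$ and $\Tr bB=0$. Then
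\[
\sum_{x,y}\frac{B_{xy}^4}{B_{xx}B_{yy}}\ge\frac{3(\Tr B^2)^2+3(\Tr bBbB)^2-24\Tr B^4}{(\Tr B)^2}.
\]
\end{lem}
\begin{proof}
By homogeneity assume $\Tr B=1$. Put $v_x=B^{1/2}e_x/\sqrt{B_{xx}}\in\R^n$ and $\mathcal T=\sum_xB_{xx}\,v_x^{\otimes4}$. The left side of the inequality is $\|\mathcal T\|^2$. Let
\[
C_0=B=\sum_xB_{xx}v_xv_x^T,\qquad C_1=B^{1/2}bB^{1/2}=\sum_xB_{xx}b_xv_xv_x^T ,
\]
and let $\mathcal S=C_0\otimes C_0+C_1\otimes C_1$, viewed as a $4$-tensor. Then
\[
y:=\|\mathcal S\|^2=\sum_{i,j}(\Tr C_iC_j)^2\ge(\Tr B^2)^2+(\Tr bBbB)^2 .
\]
For the probability weights $B_{xx}$, the functions $1$ and $b$ are orthogonal and have norm at most $1$. Bessel's inequality gives
\[
\langle\mathcal T,\mathcal S\rangle=\sum_i\sum_xB_{xx}\langle v_x,C_iv_x\rangle^2\ge\sum_{i,j}(\Tr C_iC_j)^2=y .
\]
Since $\mathcal T$ is a symmetric tensor, we may replace $\mathcal S$ in this inner product by its symmetrization $\mathcal S'$, which is the mean over the three pairings of the four indices. By H\"older's inequality for Schatten norms,
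\[
\|\mathcal S'\|^2=\langle\mathcal S,\mathcal S'\rangle=\frac13\Big(y+2\sum_{i,j}\Tr C_iC_jC_iC_j\Big)\le\frac13\big(y+8\Tr B^4\big).
\]
Hence $\|\mathcal T\|^2\ge3y^2/(y+8\Tr B^4)\ge3y-24\Tr B^4$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{ramp}.}
The rotation $\zeta\mapsto e^{i\varphi}\zeta$ preserves the law of $\zeta$, shifts all $\theta_j$ by $\varphi$ and fixes the $\phi_j$. So the mean distribution of the $\theta_j$ is uniform, and the variables $\Tr W^k$, $k\in\mathbb Z$, are orthogonal. Since $\Tr B=\sum_{k\in\mathbb Z}r^{|k|}\Tr W^k$, we get $\E\Tr B=n$, $\E\Tr B^2=n\tau$ and
\begin{equation}\label{varB}
2F(s)=\Var\Tr B=\sum_{x,y}\big(\E(B_{xx}B_{yy})-1\big).
\end{equation}
By Lemma \ref{twosite} this is at most $\E\Tr B^2-n$, which is the upper bound in \eqref{sandwich}.

The lower bound is trivial for $\tau>n$, so let $\tau\le n$. Lemma \ref{twosite}, \eqref{varB} and $\E B_{xx}^2\ge1$ give
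\begin{equation}\label{sixF}
6F(s)+n\ge\E\sum_{x,y}\frac{B_{xy}^4}{B_{xx}B_{yy}} .
\end{equation}
We apply Lemma \ref{welch} with any admissible $b$, which may depend on $\zeta$. We have $\E(\Tr B)^2\le n^2+n\tau$, so by the Cauchy--Schwarz inequality
\[
\E\frac{(\Tr B^2)^2}{(\Tr B)^2}\ge\tau^2\Big(1-\frac\tau n\Big),\qquad \E\frac{(\Tr bBbB)^2}{(\Tr B)^2}\ge\frac{(\E\Tr bBbB)^2}{2n^2}.
\]
Since $\|B\|\le2\tau$, the ratio $\Tr B^4/(\Tr B)^2$ is always at most $4\tau^2$, and it is at most $16\tau^3/n$ when $\Tr B\ge n/2$. By Chebyshev's inequality the last event fails with probability at most $4\tau/n$. So the ratio has mean at most $32\tau^3/n$. Inserting these bounds in \eqref{sixF}, we find
\begin{equation}\label{excess}
X(s):=\frac{2F(s)+n/3}{\tau^2}-1+\frac{257\,\tau}n\ \ge\ \frac12\Big(\frac{\E\Tr bBbB}{n\tau}\Big)^2 .
\end{equation}
The choice $b=0$ gives $X(s)\ge0$, which is the lower bound. \qed

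\medskip
We record two consequences of the upper bound, which implies $F(s)\le n/s$. Taking $s=1/m$ gives
\begin{equation}\label{low}
\sum_{k\le m}a_k\le e\,nm .
\end{equation}
Also, as $s\to0$, the sum $s\sum_ke^{-sk}|\Tr W^k|^2$ tends to the sum of the squared multiplicities of the eigenvalues of $W$. By Fatou's lemma, the spectrum of $W$ is almost surely simple.

We now use the remainder in \eqref{excess}. The observable $O$ below is the one that will correspond to the eigenfunctions of $H_L^\omega$.

\begin{prop}\label{uque}
Let $\beta$ be a non-random real diagonal matrix with $\|\beta\|\le1$, and let $O=(U-1)^*\beta(U-1)$. If $\tau\le n$, then with an absolute constant $C$,
\[
\frac1n\,\E\sum_j|\langle\phi_j,O\phi_j\rangle|\le C\bigg(\frac{|\Tr O|}n+X(s)^{1/4}+\Big(\frac\tau n\Big)^{1/2}+\tau^{-1/2}\bigg).
\]
\end{prop}
\begin{proof}
Put $o_j=\langle\phi_j,O\phi_j\rangle$ and $w_j=P_r(\theta_j)$. For $0<t<1$ consider $\Tr O(1-tW)^{-1}$ as a function of one phase $\zeta_y$ in the closed unit disc. Changing $\zeta_y$ is a rank one perturbation. So this function is linear fractional, and its image is a disc (or a point) of diameter at most $2\|O\|/(1-t)\le8/(1-t)$. By the area formula, its Taylor coefficients in $\zeta_y$ satisfy $\sum_mm|c_m|^2\le16/(1-t)^2$. Take the expectation and sum over $y$. Since $\Tr OW^k$ is a homogeneous polynomial of degree $k$ in the phases, we obtain
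\[
\sum_{k\ge1}k\,t^{2k}\,\E|\Tr OW^k|^2\le\frac{16n}{(1-t)^2}.
\]
Integration over $0<t<r$ gives $\sum_{k\ge1}r^{2k}\,\E|\Tr OW^k|^2\le48n/(1-r)\le96n\tau$. As $\sum_jw_jo_j=\Tr O+2\re\sum_{k\ge1}r^k\Tr OW^k$, it follows that
\begin{equation}\label{conc}
\E\Big|\sum_jw_jo_j\Big|\le|\Tr O|+C\sqrt{n\tau}.
\end{equation}

From $U\phi_j=e^{i\theta_j}\bar\zeta\phi_j$ we get $o_j=\sum_x\beta_x|e^{i\theta_j}-\zeta_x|^2|\phi_j(x)|^2$. Let $h$ be the diagonal matrix with entries $\beta_x|1-\zeta_x|^2$, and let $h_j=\langle\phi_j,h\phi_j\rangle$. Then $|o_j-h_j|\le4|1-e^{i\theta_j}|$. The mean of $P_r(\theta)|1-e^{i\theta}|^2$ is $2(1-r)\le4/\tau$, so
\begin{equation}\label{oh}
\E\sum_jw_j|o_j-h_j|\le8n\tau^{-1/2}.
\end{equation}
Put $\bar h=\Tr hB/\Tr B=\sum_jw_jh_j/\sum_jw_j$. The matrix $b=(h-\bar h)/8$ is admissible in \eqref{excess}, and
\[
\Tr bBbB=\sum_{j,k}w_jw_k|\langle\phi_j,b\phi_k\rangle|^2\ge\frac1{64}\sum_jw_j^2(h_j-\bar h)^2 .
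\]
By \eqref{excess} and the Cauchy--Schwarz inequality, $\E\sum_jw_j^2|h_j-\bar h|\le8n\tau(2X(s))^{1/4}$. Finally, rotation invariance and $w_j\le2\tau$ give
\begin{align*}
\tau\,\E\sum_j|o_j|&=\E\sum_jw_j^2|o_j|\\
&\le\E\sum_jw_j^2|h_j-\bar h|+2\tau\,\E\Big|\sum_jw_jh_j\Big|+2\tau\,\E\sum_jw_j|o_j-h_j| .
\end{align*}
The last two terms are bounded by \eqref{conc} and \eqref{oh}.
\end{proof}

We return to the Anderson model. Choose $K$ with $p=\mu_2([-K,K])>0$ and put
\[
S=\{x\in\Lambda_L:|\omega_{2,x}|\le K\},\qquad n=|S|,\qquad\cG=\{n\ge pN/2\}.
\]
By Chebyshev's inequality, $\mathbb P(\cG^c)\le4/(pN)$. Let $\cF$ be the $\sigma$-algebra generated by all the $\omega_{2,x}$ and by the $\omega_{1,x}$ with $x\notin S$. Let $\Pi:\ell^2(\Lambda_L)\to\ell^2(S)$ be the restriction, and let $V=\mathrm{diag}(\omega_{1,x})_{x\in S}$. Then
\[
H_L^\omega=A+\Pi^*V\Pi,
\]
where $A$ is real symmetric and $\cF$-measurable, and $\|\Pi A\|\le2d+K$. Given $\cF$, the entries of the diagonal matrix $\zeta=(V+i\lambda)(V-i\lambda)^{-1}$ are independent and uniform on the circle. Define
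\[
R(z)=(A-z-i\lambda\Pi^*\Pi)^{-1},\qquad U(z)=1+2i\lambda\,\Pi R(z)\Pi^*,
\]
and $T_k(z)=\Tr(\zeta U(z))^k$. The inverse $R(z)$ exists for $\im z\ge0$, except on a finite $\cF$-measurable set $Z\subset\R$.

\begin{lem}\label{reduce}
The matrix $U(z)$ is symmetric and rational in $z$, and it is unitary for real $z$. For $\im z\ge0$,
\begin{equation}\label{contract}
\|U(z)\|\le\exp\Big(-\frac{2\lambda\im z}{(2d+K+\lambda+|z|)^2}\Big).
\end{equation}
For $E<E'$ outside $Z$,
\begin{equation}\label{condvar}
\Var\big(\cN_L((E,E'])\,\big|\,\cF\big)=\frac1{2\pi^2}\sum_{k\ge1}\frac1{k^2}\,\E\big(|T_k(E')-T_k(E)|^2\,\big|\,\cF\big).
\end{equation}
\end{lem}
\begin{proof}
Symmetry follows from that of $A$. For $\phi\in\ell^2(S)$ put $\psi=R(z)\Pi^*\phi$. Then $U\phi=\phi+2i\lambda\Pi\psi$ and $\im\langle\phi,\Pi\psi\rangle=\im z\,\|\psi\|^2+\lambda\|\Pi\psi\|^2$. Hence
\begin{equation}\label{flux}
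\|U(z)\phi\|^2=\|\phi\|^2-4\lambda\im z\,\|\psi\|^2 .
\end{equation}
So $U$ has no real poles and is unitary on $\R$. Also $\phi=\Pi(A-z-i\lambda)\psi$, so $\|\phi\|\le(2d+K+\lambda+|z|)\|\psi\|$, and \eqref{contract} follows.

We have $H_L^\omega-z=R(z)^{-1}+\Pi^*(V+i\lambda)\Pi$ and $V+i\lambda=2i\lambda\zeta(\zeta-1)^{-1}$. Therefore
\begin{align}
(H^\omega_L-z)R(z)\Pi^*&=\Pi^*(1-\zeta)^{-1}(1-\zeta U(z)),\label{intertwine}\\
\det(H^\omega_L-z)\,\det R(z)&=\frac{\det(1-\zeta U(z))}{\det(1-\zeta)}.\label{det}
\end{align}
Put $\Phi(z)=\Tr\log(1-\zeta U(z))$, with the principal branch. Take holomorphic logarithms of \eqref{det} in the upper half plane, and let $z$ tend to $E$ and to $E'$, which almost surely are not eigenvalues. This shows that
\[
\pi\,\cN_L((E,E'])+\im\big(\Phi(E')-\Phi(E)\big)
\]
is $\cF$-measurable. Given $\cF$, the series $\Phi(E)=-\sum_kT_k(E)/k$ converges in $L^2$, because the mean distribution of the eigenphases is uniform. Each $T_k$ is a homogeneous polynomial of degree $k$ in $\zeta$, so \eqref{condvar} follows by orthogonality.
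\end{proof}

By \eqref{contract}, $T_k(E)$ oscillates in $E$ with frequency at least of order $k$. This lets us replace the differences in \eqref{condvar} by the traces themselves. Fix $E_0\in\R$ and a width $0<\eta\le1/\log N$, and put
\begin{equation}\label{param}
\begin{gathered}
\chi(E)=(\pi\eta^2)^{-1/4}e^{-(E-E_0)^2/2\eta^2},\qquad c=\frac{2\lambda}{(2d+K+\lambda+|E_0|+2)^2},\\
k_1=\frac{\log^2N}{\eta},\qquad k_0=\max\Big(\frac{6N}{c\ell},\sqrt{Nk_1}\Big),\qquad s_0=\frac6{pN}.
\end{gathered}
\end{equation}
Note that $\int\chi^2=1$. We write $a_k(E)$, $F_E(s)$ and $X_E(s)$ for the quantities in Theorem \ref{ramp} and \eqref{excess} that belong to $U(E)$. They are $\cF$-measurable. On $\cG$ we have
\begin{equation}\label{taurange}
2/s\le\tau\le3/s\quad\text{and}\quad\tau/n\le s_0/s\le1\qquad(s_0\le s\le1).
\end{equation}

\begin{prop}\label{transfer}
For large $N$ and $0<\ell\le N/k_1$,
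\[
\int\chi^2\,\Sigma_L(E,\ell)\,dE\ge\frac2{\pi^2}\log\frac N{k_0}+\frac1{20}\,\E\bigg(1_\cG\int\chi^2\int_{s_0}^{1/k_0}X_E(s)\,\frac{ds}s\,dE\bigg)-C .
\]
The inner integral is read as $0$ if $1/k_0<s_0$. The constant $C$ and the threshold for $N$ depend only on $d,\lambda,K,p$ and a bound for $|E_0|$.
\end{prop}
\begin{proof}
If $1/k_0<s_0$, then $N/k_0<6/p$ and there is nothing to prove. Otherwise, bound the variance from below by the mean of the conditional variance \eqref{condvar} over $\cG$, and keep only the terms with $k\ge k_1$. By \eqref{contract}, Lemma \ref{freq} applies to each of these $T_k$, with $\epsilon=\ell/N$. This gives
\[
\int\chi^2\,\Sigma_L(E,\ell)\,dE\ge\frac{1-C/\log N}{\pi^2}\,\E\bigg(1_\cG\int\chi^2\sum_{k\ge k_1}\frac{a_k(E)}{(k+k_0)^2}\,dE\bigg)-1 .
\]
By \eqref{low}, the missing terms $k<k_1$ sum to at most $eNk_1/k_0^2\le e$. The full sum is
\[
\sum_{k\ge1}\frac{a_k(E)}{(k+k_0)^2}=\int_0^\infty se^{-sk_0}F_E(s)\,ds .
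\]
On $\cG$ and for $s_0\le s\le1/k_0$, we have $X_E(s)\ge0$, and \eqref{excess} and \eqref{taurange} give
\[
F_E(s)\ge\frac{2}{s^2}\big(1+X_E(s)\big)-\frac{C}{Ns^3}-N .
\]
In this range $\max(1-sk_0,e^{-1})\le e^{-sk_0}\le1$. So the full sum is at least
\[
2\log\frac1{s_0k_0}-2+\frac2e\int_{s_0}^{1/k_0}X_E(s)\,\frac{ds}s-\frac C{Ns_0}-\frac N{2k_0^2}.
\]
The last two terms are bounded. Since $\log(N/k_0)\le\log N$, the factors $1-C/\log N$ and $\mathbb P(\cG)$ change the logarithmic term by $O(1)$. Finally, $2/(e\pi^2)>1/20$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
By enlarging $C$ we may assume that $N$ is large. We drop the nonnegative term containing $X_E$ in Proposition \ref{transfer}.

(i) Call the given energy $E_0$ and take $\eta=N^{-1/2}\log^{-3}N$. For $\ell\le N^{1/5}$ we have $\ell\le N/k_1$ and $N/k_0=c\ell/6$. A shift of the energy is the same as the opposite shift of all the $\omega_x$. Apply Lemma \ref{shift} to the squared deviation of $\cN_L((E_0,E_0+u/N])$ from its mean. It bounds the variance at each $E$ with $|E-E_0|\le\eta\log N$ in terms of the variance at $E_0$. The remaining energies have $\chi^2$-mass at most $e^{-\log^2N}$, and $\Sigma_L\le N^2$. Hence
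\begin{equation}\label{fixed}
\int\chi^2\,\Sigma_L(E,\ell)\,dE\le\Big(1+\frac3{\log N}\Big)\Sigma_L(E_0,\ell)+\frac2N .
\end{equation}
Together with Proposition \ref{transfer}, this proves (i).

(ii) First let $3\le\ell\le\sqrt N\log N$, and take $\eta=\log^{-2}N$. Then $\ell\le N/k_1$ and
\[
\log\frac N{k_0}=\log\min\Big(\frac{c\ell}6,\frac{\sqrt N}{\log^2N}\Big)\ge\log\ell-C\log\log\ell .
\]
Integrate Proposition \ref{transfer} over the $E_0\in J$ at distance at least $1/\log N$ from the endpoints of $J$. They form a fraction $1-O(1/\log N)$ of $J$. For each of them, $\chi^2$ has mass at most $e^{-\log^2N}$ outside $J$. This gives (ii) in this range of $\ell$.

Now let $\sqrt N\log N\le\ell\le N$. Write $\E\cN_L(I)=N\int_I\rho_L$. By \cite[Theorem 1.1 and its proof]{D}, $\rho_L=g*\nu_{2,L}$, where the probability measures $\nu_{2,L}$ converge weakly to the density of states measure $\nu_2$ of the model with SSD $\mu_2$. So $\rho_L'\to\rho'$ locally uniformly, where $\rho=g*\nu_2$ is real analytic and not constant. Hence $|\rho_L'|$ is bounded below on some subinterval of $J$, uniformly for large $L$.

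The density $f$ of $\mu$ satisfies $|f'|\le f/\lambda$. Differentiating $\E\cN_L((E+v,E'+v])$ at $v=0$ gives
\[
N\big(\rho_L(E')-\rho_L(E)\big)=\mathrm{Cov}\Big(\cN_L((E,E']),\ \sum_x\frac{f'(\omega_x)}{f(\omega_x)}\Big).
\]
The sum over $x$ has variance at most $N/\lambda^2$. We obtain the Cram\'er--Rao bound
\[
\Var\cN_L((E,E'])\ge\lambda^2N\big(\rho_L(E')-\rho_L(E)\big)^2.
\]
Therefore $\int_J\Sigma_L(E,\ell)\,dE\ge c'\ell^2/N\ge c'\log^2N$ for some $c'>0$, which is more than required. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{limit}.}
Let $\xi_{E,L_i}\to\xi$. By the Wegner estimate, $\xi$ almost surely has no point at a given location. So $\xi_{E,L_i}((0,u])\to\xi((0,u])$ in distribution for each $u$. By the generalized Minami estimate, all moments of these counts are bounded uniformly in $i$ and $u\le\ell$. Hence
\begin{equation}\label{varconv}
\Sigma_{L_i}(E,\ell)\longrightarrow\frac1\ell\int_0^\ell\Var\xi((0,u])\,du ,
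\end{equation}
and Theorem \ref{main}(i) applies. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{que}.}
Assume $\kappa<\infty$. Call the given energy $E_0$, drop the index $i$, and regard $\beta$ as a diagonal matrix, on $\Lambda_L$ or on $S$. Take $\eta=N^{-1/2}\log^{-3}N$. In this proof $C_*$ denotes absolute constants. Put
\[
Q(E)=\E\sum_{j:\,|E_j-E|\le\alpha/N}|\langle\psi_j,\beta\psi_j\rangle| .
\]
Adding a constant to the potential does not change the eigenfunctions. So Lemma \ref{shift} gives $Q(E_0)\le2Q(E)+1/N$ for $|E-E_0|\le\eta/2$. Averaging over these $E$, we get
\[
Q(E_0)\le\frac{C_*\alpha}N\,\E\sum_j\chi^2(E_j)|\langle\psi_j,\beta\psi_j\rangle|+o(1).
\]
The set $S$ and the event $\cG$ depend only on the $\omega_{2,x}$. So \eqref{spav} bounds the contributions of $\cG^c$ and of the sites outside $S$, and
\begin{equation}\label{Q1}
Q(E_0)\le\frac{C_*\alpha}N\,\E\Big(1_\cG\sum_j\chi^2(E_j)|\langle\Pi\psi_j,\beta\Pi\psi_j\rangle|\Big)+\frac{C_*\alpha}\lambda(1-p)+o(1).
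\end{equation}

Let $\phi_j(E)$ be the eigenvectors of $\zeta U(E)$, and let $O_E=(U(E)-1)^*\beta(U(E)-1)$. We claim that
\begin{multline}\label{kac}
\E\Big(\sum_j\chi^2(E_j)|\langle\Pi\psi_j,\beta\Pi\psi_j\rangle|\,\Big|\,\cF\Big)\\
=\frac1{4\pi\lambda}\int\chi^2(E)\,\E\Big(\sum_j|\langle\phi_j(E),O_E\phi_j(E)\rangle|\,\Big|\,\cF\Big)\,dE .
\end{multline}
By \eqref{spav}, eigenfunctions with $E_j\in Z$ almost surely vanish on $S$, so they do not contribute. Fix $\zeta$. By Rellich's theorem \cite[Chapter II]{Ka}, the eigenphases $\theta_j(E)$ and orthonormal eigenvectors $\phi_j(E)$ can be chosen analytic in $E\in\R$. Put $\Psi_j=R(E)\Pi^*\phi_j$. Differentiating \eqref{flux} in $\im z$ gives $-iU^*U'=2\lambda\Pi R^*R\Pi^*$ on $\R\setminus Z$. Hence
\[
\theta_j'=2\lambda\|\Psi_j\|^2>0,\qquad\Pi\Psi_j=\frac{(U-1)\phi_j}{2i\lambda}.
\]
Now replace $\zeta$ by $e^{i\varphi}\zeta$, with $\varphi$ uniform on $[0,2\pi]$. By \eqref{det}, the eigenvalues of the resulting Hamiltonian outside $Z$ are the solutions of $\theta_j(E)+\varphi\in2\pi\mathbb Z$. By \eqref{intertwine}, the eigenfunctions are $\Psi_j/\|\Psi_j\|$. Changing variables from $\varphi$ to $E$, we see that the mean over $\varphi$ of the sum on the left of \eqref{kac} is
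\[
\sum_j\int\chi^2\,\frac{|\langle\Pi\Psi_j,\beta\Pi\Psi_j\rangle|}{\|\Psi_j\|^2}\,\frac{\theta_j'}{2\pi}\,dE=\frac1{4\pi\lambda}\sum_j\int\chi^2\,|\langle\phi_j,O_E\phi_j\rangle|\,dE .
\]
Averaging over $\zeta$ proves \eqref{kac}.

Next we estimate $\Tr O_E=4\lambda\im\Tr\beta\Pi R(E)\Pi^*$. Let
\[
R_0=\big(\Delta_L+\mathrm{diag}(\omega_{2,x})-E-i\lambda\big)^{-1}.
\]
The matrices $\Pi R\Pi^*$ and $\Pi R_0\Pi^*$ have norm at most $1/\lambda$, and their difference has rank at most $N-n$. So $|\Tr O_E|\le12(N-n)+4\lambda|\Tr\beta R_0|$. Changing one $\omega_{2,x}$ changes $\Tr\beta R_0$ by at most $2/\lambda$, so its variance is $O(N)$ by the Efron--Stein inequality. Passing to periodic boundary conditions changes it by $O(L^{d-1})$, again by a rank bound. With periodic conditions its mean is zero, by translation invariance and $\sum_x\beta(x)=0$. Thus, uniformly in $E$,
\begin{equation}\label{trO}
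\E|\Tr O_E|\le12(1-p)N+o(N).
\end{equation}

Fix $\ell$ so large that $m=\log(pc\ell/36)>0$. For large $N$ we have $k_0=6N/(c\ell)$, and $ds/(ms)$ is a probability measure on $[s_0,1/k_0]$. On $\cG$, apply Proposition \ref{uque} in \eqref{kac} and average over $s$ with this measure. By \eqref{taurange}, the mean of $(\tau/n)^{1/2}$ is at most $2/m$, and $\tau^{-1/2}\le k_0^{-1/2}\to0$. The mean of $X_E(s)^{1/4}$ is bounded by Jensen's inequality, Proposition \ref{transfer} and \eqref{fixed}. With \eqref{Q1} and \eqref{trO} we arrive at
\[
\limsup_iQ(E_0)\le\frac{C_*\alpha}\lambda\bigg(1-p+\frac1m+\Big(\frac{\limsup_i\Sigma_{L_i}(E_0,\ell)-\frac2{\pi^2}\log\ell+C}m\Big)^{1/4}\bigg).
\]
Here $C$ and $m-\log\ell$ do not depend on $\ell$. Let $\ell\to\infty$ along a sequence that realizes $\kappa$. The right side tends to a limit that is at most $C_*\alpha\lambda^{-1}\big(1-p+(\kappa-1)^{1/4}\big)$. Finally let $K\to\infty$, so that $p\to1$. \qed

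\medskip
\noindent{\bf Proof of Corollary \ref{goe}.}
By \eqref{varconv} and \eqref{dm} we have $\kappa=1$. Apply Theorem \ref{que} with $\beta_i=1_{D_i}-|D_i|/N$. \qed

\appendix
\section{Appendix}
The first lemma says that a function which decays quickly in the upper half plane must oscillate on the real line.

\begin{lem}\label{freq}
Let $c>0$, let $N$ be large depending on $c$, and let $0<\eta\le1/\log N$. Let $\chi$ and $k_1$ be as in \eqref{param}, and let $k\ge k_1$ and $0<\epsilon\le1/k_1$. Suppose that $T$ is holomorphic on the closed upper half plane, that $|T|\le N$ there, and that
\[
|T(x+iy)|\le Ne^{-cky}\qquad\text{for }|x-E_0|\le1,\ 0\le y\le1 .
\]
Then, with $\vartheta=k/(k+6/(c\epsilon))$ and $C$ depending only on $c$,
\[
\frac1\epsilon\int_0^\epsilon\!\!\int\chi^2(E)|T(E+u)-T(E)|^2\,dE\,du\ge2\vartheta^2\Big(1-\frac C{\log N}\Big)\int\chi^2|T|^2-N^{-5}.
\]
\end{lem}
\begin{proof}
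Let $G=\chi T$, so that $\|G\|_2\le N$, and let $\hat G(t)=(2\pi)^{-1/2}\int G(x)e^{-itx}dx$. Put $y=20\log N/(ck)$, which is at most $\eta$ for large $N$. The Fourier transform of $G(\cdot+iy)$ is $e^{-ty}\hat G(t)$, and $|\chi(x+iy)|^2\le e\chi(x)^2$. By Plancherel's theorem,
\[
\int_{t\le ck/2}|\hat G|^2\le e^{cky}\int|G(x+iy)|^2dx\le eN^{22}\big(N^{-40}+e^{-1/\eta^2}\big)\le N^{-16}.
\]
For $v>0$ we have $1-\frac{\sin v}v\ge\big(\frac v{v+3}\big)^2$. Indeed, the left side is at least $2v^2/15$ for $v\le2$ and at least $1-1/v$ for $v\ge2$. Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $dE\,du/\epsilon$ on $\R\times[0,\epsilon]$. Then
\[
\|G(E+u)-G(E)\|_*^2=2\int\Big(1-\frac{\sin\epsilon t}{\epsilon t}\Big)|\hat G(t)|^2dt\ge2\vartheta^2\big(\|G\|_2^2-N^{-16}\big).
\]
Now write
\[
\chi(E)\big(T(E+u)-T(E)\big)=G(E+u)-G(E)+\Big(\frac{\chi(E)}{\chi(E+u)}-1\Big)G(E+u).
\]
For $|E+u-E_0|\le\eta\log N$, the last bracket is $O(\epsilon\log N/\eta)=O(\epsilon k_1/\log N)$. This is $O(\vartheta/\log N)$, because $\vartheta\ge c\epsilon k_1/(c+6)$. The remaining $E$ contribute at most $N^{-8}$ to the norm of the last term, by the Gaussian decay of $\chi$. So the left side has norm at least $\sqrt2\,\vartheta(1-C/\log N)\|G\|_2-3N^{-8}$. Squaring gives the claim.
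\end{proof}

\noindent The second lemma says that a shift of the potential by slightly less than $N^{-1/2}$ hardly changes its law.

\begin{lem}\label{shift}
Let $N$ be large depending on $\lambda$, and let $|v|\le N^{-1/2}\log^{-2}N$. For every measurable $Y:\R^{\Lambda_L}\to[0,N^2]$,
\[
\E\,Y\big((\omega_x+v)_x\big)\le\Big(1+\frac3{\log N}\Big)\E\,Y(\omega)+\frac1N .
\]
\end{lem}
\begin{proof}
The density $f=g*\mu_2$ is positive, and $|f'|\le f/\lambda$ because $|g'|\le g/\lambda$. The variables $\gamma_x=\log(f(\omega_x)/f(\omega_x+v))$ are independent and bounded by $|v|/\lambda\le1$. From $\E e^{-\gamma_x}=1$ we get $\E\gamma_x\le v^2/\lambda^2$. By Hoeffding's inequality, for large $N$,
\[
\mathbb P\Big(\sum_x\gamma_x>\frac2{\log N}\Big)\le e^{-\lambda^2(\log N)^2/2}\le N^{-3}.
\]
This event contributes at most $1/N$ to the left side. The density of the shifted law with respect to the original one, evaluated at $(\omega_x+v)_x$, is $\exp\sum_x\gamma_x$. Off the event it is at most $e^{2/\log N}\le1+3/\log N$.
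\end{proof}

\end{document}
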